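# The Price of Small Angles: Evidence for a Superpolynomial Gap in Recovery from Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal lying in the sum of $k$ out of $M$ known lines is determined by $O(k\log M)$ Gaussian measurements, whatever the angles between the lines. The known guarantees for efficient decoders deteriorate when the lines are nearly dependent. It is open whether some efficient decoder can always manage with $\mathrm{poly}(k,\log M)$ measurements, and the existing evidence against general decoders stops at about $k^2$.

We give evidence of the same kind against every polynomial. We prove that, for any constant $C$, an efficient decoder using $k^C$ measurements solves a certain planted problem far faster than exhaustive search. We also prove a lower bound for that problem against a class of tests that includes low-degree polynomials. If the planted problem is as hard as this bound suggests, then no polynomial-time decoder has an angle-free polynomial measurement bound. The same conclusion then holds for sparse linear regression with a known Gaussian design, even when the predictor may be dense.

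## 1 Introduction

Many high dimensional signals are built from a few components taken from a long list. Often the components are close to being linearly dependent:

1. In imaging, neighboring elements of a redundant dictionary look alike.
2. In genetics, the expression levels of related genes are strongly correlated.
3. In spectrum sensing, nearby frequencies give almost the same waveform.

Rao, Recht and Nowak [1] model such a signal as lying in the sum of $k$ out of $M$ subspaces of dimension at most $B$, and recover it by atomic norm minimization. Let $K$ collect orthonormal bases of all the subspaces, and $K^\star$ those of the active ones. The number of Gaussian measurements that they state as sufficient is

$$
2\frac{\sigma_{\min}^2(K^\star)}{\sigma_{\min}^2(K)}\Big(\sqrt{2\ln(M-k)}+\sqrt B\Big)^2k+2kB\,\kappa^2(K).
$$

This diverges as the subspaces align, which they attribute to the difficulty of telling the subspaces apart. However, a decoder can recover the signal without identifying the active subspaces. Exhaustive search does so from $O(kB+k\log M)$ measurements in every arrangement [2, 3].

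We ask whether an *efficient* decoder can also avoid paying for the angles, even if it is allowed $(kB\log M)^C$ measurements for a large constant $C$. Our results indicate that it cannot, already for $B=1$.

### 1.1 Prior Work

For $B=1$, the problem is sparse linear regression with Gaussian covariates of covariance $K^TK$. The lasso succeeds with $O(\sigma_{\min}^{-2}(K)\,k\log M)$ measurements [4]. Preconditioning removes the conditioning factor for special covariances [5, 6]. For arbitrary covariances and a uniformly random support, Chandrasekaran, Meka and Stavropoulos [7] need only $\mathrm{poly}(k,\log M,\log\log\kappa)$ measurements.

The known lower bounds are of three kinds.

- Some apply only to decoders whose output is sparse [8, 9, 10, 11].
- Some apply only to particular algorithms, such as the preconditioned lasso [5, 12].
- Those of Buhai, Ding and Tiegel [13] and of Kelner, Koehler, Meka and Rohatgi [14] apply to all efficient decoders. They reduce from sparse PCA with a negative spike, and support its hardness by low-degree lower bounds.

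The last two papers are the closest to ours. They exclude only sample sizes that are subquadratic in $k$. The authors of [7] point out this limitation, and note the lack of an accepted candidate for a hard instance with random design.

### 1.2 Our contributions

We follow the method of [13, 14], which is a reduction from a planted problem together with a low-degree lower bound for that problem. We replace their exponent $2$ by an arbitrary constant.

1. We introduce the *masked triangle problem*, which has an $m$-bit secret. We prove that a polynomial-time decoder using $k^C$ measurements solves instances of it in time $2^{\varepsilon m}$, for every $\varepsilon>0$ (Theorem 3.1).
2. We prove that this problem defeats low-degree tests. It also defeats sums of tests of any degree that each involve fewer than $m/100$ secret bits (Theorem 4.1).
3. Assuming that the problem needs exponential time (Conjecture 2.4), we exclude every measurement bound of the form $\mathrm{poly}(k,\log M,\log\kappa)$ for polynomial-time decoders (Corollaries 3.2 and 5.1).

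The two theorems are unconditional, and the corollaries are conditional. The conjecture is new, and we have not derived it from a standard assumption.

Several ingredients are borrowed. The use of a hidden sparse near-dependency comes from [13, 14]. Our planted problem combines angular synchronization [15] with local functions of a short seed, as in Goldreich's construction [16]. Overlapping random subsets of the secret come from birthday repetition [17]. The hybrid argument is the usual one for iterating a pseudorandom generator [18]. The new step is a hidden dependency that can be iterated without increasing the sparsity.

Section 2 defines the two problems. Section 3 gives the reduction, and Section 4 the lower bound. Section 5 treats regression, and Section 6 discusses what remains open. The lemmas are proved in the appendices.

## 2 The Recovery Problem and the Planted Problem

### 2.1 Notations

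The symbol $\|\cdot\|$ is the Euclidean norm, and $\log$ is to base 2. We identify $\mathbb C^d$ with $\mathbb R^{2d}$. For a modulus $q=2^\ell$, we write $\omega=\exp(2\pi\mathrm i/q)$.

Algorithms may be randomized and nonuniform, and have random access to their input. We ignore the truncation of real numbers to polynomially many bits, whose effect is absorbed by the Gaussian measurements and noise.

### 2.2 Decoders

**Definition 2.1.** Let $K\in\mathbb R^{M\times M}$ have unit columns and $\sigma_{\min}(K)\ge\sigma$. Let $x$ lie in the span of $k$ columns, with $\|x\|\le2$. Let $\Phi\in\mathbb R^{n\times M}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let

$$
y=\Phi x+\xi,\qquad \xi\sim\mathcal N(0,\tau^2I/n).
$$

A *$(k,M,n,\tau,\sigma)$-decoder* receives $(K,\Phi,y)$. For every such $K$ and $x$, it returns a vector $\hat x$ with $\|\hat x-x\|\le1/4$ with probability at least $1/2$.

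The lines are linearly independent and known. The required accuracy is only a constant, and $\hat x$ need not be sparse.

### 2.3 The Masked Triangle Problem

Let $|\beta|\le1$ and $0<\eta\le1/10$. We form three unit complex numbers with sum $\eta\beta$, that is, a triangle that almost closes. Draw $\zeta_1$ uniformly from the unit circle, and set

$$
u=\eta\beta-\zeta_1,\qquad \zeta_{2},\zeta_3=\frac{u}{|u|}\exp\big(\pm\mathrm i\arccos(|u|/2)\big).
$$

Let $\omega^{t_j}$ be the $q$-th root of unity nearest to $\zeta_j$. Write $\mathrm{Tri}(\beta)$ for the law of $(t_1,t_2,t_3)\in\mathbb Z_q^3$.

**Lemma 2.2.** *Under $\mathrm{Tri}(\beta)$, we always have $|\omega^{t_1}+\omega^{t_2}+\omega^{t_3}-\eta\beta|\le10/q$. Each $t_j$ takes each value with probability at most $1/((1-2\eta)q)$.*

The proof is in Appendix 7.1.

**Definition 2.3.** Fix integers $g\ge m\ge10$, $N\ge1$ and $q=2^\ell\ge3gN$, and put $\eta=1/(g^2N)$.

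A *bin* is a set of $N$ *nodes*, where each node $v$ has a *pool* $P_v\subseteq[m]$. A set $A\subseteq[m]$ *covers* $v$ if $|P_v\cap A|\ge|P_v|/2$. The bin is *spread* if

- every pool has at least $50\ell$ elements, and
- every set $A$ with $|A|\le m/100$ covers at most $N/g^2$ of its nodes.

A *frame* consists of three spread bins $V_1,V_2,V_3$ and a set of $gN$ *gates*. Each gate $w$ has a *target* $\beta_w\in\mathbb C$ with $|\beta_w|\le1$, and three *wires* $(w,1),(w,2),(w,3)$.

An instance on a given frame has three parts.

- **Wiring.** Each wire $e=(w,j)$ is attached to an independent uniform node $v(e)\in V_j$.
- **Masks.** Each wire has an independent uniformly random table $R_e:\{0,1\}^{P_{v(e)}}\to\mathbb Z_q$. For $z\in\{0,1\}^m$, we write $R_e(z)$ for its value on the restriction of $z$.
- **Symbols.** Each wire has a symbol $s_e\in\mathbb Z_q$.

Under the null law $\mathbb Q$, the symbols are independent and uniform. Under the planted law $\mathbb P$, we independently draw a uniform secret $z\in\{0,1\}^m$, a uniform phase $\theta_v\in\mathbb Z_q$ for each node, and $(t_{w,1},t_{w,2},t_{w,3})\sim\mathrm{Tri}(\beta_w)$ for each gate. Then

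$$
s_e=t_e-\theta_{v(e)}-R_e(z). \tag{1}
$$

A test knows the frame and sees the wiring, masks and symbols. Its *advantage* is the absolute difference between its acceptance probabilities under $\mathbb P$ and $\mathbb Q$.

The obvious attack guesses part of $z$, removes the masks that this part determines, and checks consistency around cycles of unmasked wires. The spread condition is designed to defeat this attack until a constant fraction of $z$ has been guessed.

**Conjecture 2.4.** *There is an absolute constant $c>0$ such that, along every sequence of frames with $m\to\infty$, tests running in time $2^{cm}$ have advantage $o(1)$.*

## 3 From Decoders to Tests

Our main result converts a decoder into a test.

**Theorem 3.1.** *Fix an integer $C\ge1$. There are positive constants $\gamma,\delta,b,\Lambda_0$, depending only on $C$, with the following property. Let $k$ be large, and suppose that*

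$$
\Lambda=\frac{\log M}{\log k}\in[\Lambda_0,\;k^{1/20}].
$$

*Suppose that a $(k,M,n,\tau,k^{-b})$-decoder with $n\le k^C$ and $\tau\ge k^{-C}$ runs in time $T$. Then there is a frame with*

$$
m\ge\Lambda^\gamma\log M,\qquad q\le k^b,
$$

*on which some test has advantage at least $\delta$ and runs in time $T+M^{O(1)}$. The exponent $O(1)$ is absolute.*

**Corollary 3.2.** *Assume Conjecture 2.4. For every $C$ and $r$, there is an integer $\Lambda$ such that, for $M=k^\Lambda$ and all large $k$, no decoder as in Theorem 3.1 runs in time $M^r$.*

*Proof.* We have $2^{cm}\ge M^{c\Lambda^\gamma}$. This exceeds the running time of the test once $\Lambda$ is a large enough constant. ∎

### 3.1 The Arrangement

**Parameters.** Let $g$ be the largest power of two with $g^5\le k$, so that $k\le g^6$ for large $k$. Set

$$
D=6C,\qquad f=3^{D-1},\qquad \gamma=\frac1{2f-1},\qquad b=(D+7)^2,\qquad q=2^\ell=g^b,
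$$

$$
\rho=\Lambda^{-2\gamma},\qquad m=\lceil100\,\ell\,\Lambda^{1+\gamma}\rceil .
$$

Since $2f\gamma=1+\gamma$, for large $k$ we have

$$
\rho^fm\ge100\ell,\qquad \rho m\le101\,\ell\,\Lambda^{1-\gamma},\qquad \Lambda^\gamma\log M\le m\le g. \tag{2}
$$

**Stages.** Place a bin at each vertex of a complete ternary tree of height $D$. A bin at height $d$ has $N_d=g^{4+d}$ nodes. Nodes at height $0$ are called *inputs*, and nodes at height $D$ are called *outputs*.

Each bin $S$ at height $d+1$ defines a *stage*. Its $gN_d$ nodes act as gates, and are wired at random to its three child bins as in Section 2.3. This stage has $\eta_d=g^{-6-d}$.

We say that $v$ *feeds* $w$ if an upward path of wires leads from $v$ to $w$. Such a path is unique. A node at height $d$ is fed by exactly $3^d$ inputs, one from each input bin below it.

**Pools.** The pool of an input contains each element of $[m]$ independently with probability $\rho$. The pool of any other node is the intersection of the three pools wired to it. Thus

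$$
P_w\subseteq P_v\quad\text{whenever $v$ feeds $w$.} \tag{3}
$$

**Values.** Let $p=2N_D$. Draw $x^\star$ uniformly from the unit sphere of $\mathbb C^{N_D}=\mathbb R^p$, and set $\beta_w=x^\star_w$ for each output $w$. Every other node $v$ gets an independent uniform phase $\theta_v$, and we set $\beta_v=\omega^{\theta_v}$.

Each stage $S$ gets its own masks and its own secret $z_S^\star$. Its symbols follow (1), with the values $\beta_w$ of its gates as targets. So the targets of one stage encode the hidden phases of the next.

**Lines.** For any list $\mathbf z=(z_S)$ of candidate secrets and any wire $e$ of stage $S$, put

$$
h_e(\mathbf z)=\omega^{s_e+R_e(z_S)}.
$$

For a node $v$, define $a_{v,\mathbf z}\in\mathbb C^{N_D}$ as follows. If $v$ feeds the output $w$, then the $w$-th entry is the product of $h_e(\mathbf z)$ along the path from $v$ to $w$. Otherwise the entry is zero.

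By (3), the vector $a_{v,\mathbf z}$ depends on $\mathbf z$ only through the restrictions to $P_v$ of at most $D$ secrets. For each input $v$ and each choice of these restrictions, take the two real unit vectors

$$
a_{v,\mathbf z}/\|a_{v,\mathbf z}\|\qquad\text{and}\qquad \mathrm i\,a_{v,\mathbf z}/\|a_{v,\mathbf z}\|.
$$

Let $K_0$ be the matrix with these columns. It can be computed from the pools, wirings, masks and symbols alone.

We need two lemmas, which are proved in Appendices 7.2 and 7.3.

**Lemma 3.3.** *With probability $1-o(1)$ as $k\to\infty$:*

*(a) every node other than an output has between $1$ and $2g$ wires leading upward;*

*(b) every input pool has at most $2\rho m$ elements;*

*(c) every bin below the top is spread.*

**Lemma 3.4.** *Let $G=g^{(D+6)^2}$. If (a) holds and $k$ is large, there is a $k$-sparse vector $\alpha$ with*

$$
\|\alpha\|\le G,\qquad \|K_0\alpha-x^\star\|\le10G/q.
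$$

### 3.2 Proof of Theorem 3.1

*Intuition.* If the rows of an otherwise unstructured random matrix are orthogonal to a flat $k$-sparse vector, then the columns in its support have correlations of order $1/k$. These become visible with about $k^2$ rows, which limits the earlier constructions.

Here each stage hides only $g$ numbers per node of a child bin. But the hidden numbers are approximately *linear* functions of the previous values, so stages compose. After $D$ stages, the dimension has grown by a factor $g^D$, while the sparsity is still $O(g^4)$. Property (3) keeps the number of lines far below the number of secrets.

**Step 1: a procedure that checks the decoder.** Given $x^\star$ and the public data of all stages, reject if (a) or (b) fails. Otherwise, by (2), the number of columns of $K_0$ is at most

$$
2\cdot3^Dg^4\cdot2^{2D\rho m}=k^{O(\Lambda^{1-\gamma})},
$$

where the implied constant depends only on $C$. For $\Lambda_0$ large, this is at most $M$, and so are $p$ and the total size of the masks. Repeat columns until there are exactly $M$.

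To make the lines independent, put $\epsilon=1/q$ and compute a QR factorization

$$
\frac1{\sqrt{1+\epsilon^2}}\begin{bmatrix}K_0\\ \epsilon I\end{bmatrix}=UK.
$$

Here $U$ has orthonormal columns. The $M\times M$ matrix $K$ has unit columns, and $\sigma_{\min}(K)\ge\epsilon/2\ge k^{-b}$.

Let $\tilde x=(x^\star,0)\in\mathbb R^{p+M}$. Draw $\tilde\Phi\in\mathbb R^{n\times(p+M)}$ with i.i.d. $\mathcal N(0,1/n)$ entries, and draw $\xi$ as in Definition 2.1. Run the decoder for at most $T$ steps on

$$
K,\qquad \Phi=\tilde\Phi U,\qquad y=\tilde\Phi\tilde x+\xi.
$$

Accept if its output satisfies $\|U\hat x-\tilde x\|\le1/2$. The total time is $T+M^{O(1)}$.

**Step 2: all stages planted.** Take $\alpha$ from Lemma 3.4, and put $x=\sqrt{1+\epsilon^2}\,K\alpha$. Then $Ux=(K_0\alpha,\epsilon\alpha)$, so

$$
\|Ux-\tilde x\|\le11G/q=11g^{-2D-13}.
$$

In particular, $x$ is a legal signal. Given $K$, $U$, $x$ and $\tilde x$, the matrix $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries. Given $\tilde\Phi$ as well, the total variation distance between $y$ and $\Phi x+\xi$ is at most

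$$
\frac{\sqrt n\,\|\tilde\Phi(Ux-\tilde x)\|}{2\tau}.
$$

Since $n\le g^D$ and $\tau\ge g^{-D}$, this has expectation $o(1)$. Hence the procedure accepts with probability at least $1/2-o(1)$.

**Step 3: all stages null.** Now suppose that all symbols are independent and uniform. Then $K$ and $U$ are independent of $x^\star$.

Let $\Pi$ project onto the row space of the first $p$ columns of $\tilde\Phi$. The decoder's input depends on $x^\star$ only through $\Pi x^\star$. Given this projection and all the other randomness, $(I-\Pi)x^\star$ is uniform on a centered sphere of radius at most one, in a space of dimension $p-n$.

Let $u$ be the unit vector along the first $p$ coordinates of $U\hat x$, chosen arbitrarily if they vanish. Then

$$
\mathbb E\langle u,x^\star\rangle^2\le\frac np+\frac1{p-n}=o(1),
$$

because $p=2g^{D+4}$. Acceptance forces $\langle u,x^\star\rangle^2\ge3/4$. So the procedure accepts with probability $o(1)$.

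**Step 4: one stage at a time.** List the $(3^D-1)/2$ stages by increasing height. In experiment $i$, the first $i$ stages have uniform symbols and the rest are planted. By Steps 2 and 3, some consecutive experiments $i-1$ and $i$ have acceptance probabilities differing by at least $3^{-D}-o(1)$.

Let $S$ be the $i$-th stage. In both experiments, every stage below $S$ is null. Therefore the secret $z^\star_S$ and the phases of the three child bins affect nothing that the procedure sees, except the symbols of $S$.

Condition on $x^\star$, on the targets of $S$, and on all pools, wirings, masks and symbols below $S$. The child bins are spread with probability $1-o(1)$. By averaging, we can fix the conditioned values so that these bins are spread and the gap is at least $\delta=3^{-D}/2$.

The child bins and the targets now form a frame. The data of stage $S$ have law $\mathbb P$ in experiment $i-1$, and law $\mathbb Q$ in experiment $i$. All the remaining stages can be generated from these data, the fixed values and fresh randomness. Generating them and running Step 1 gives the required test. ∎

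### 3.3 Remarks

1. The hard arrangements have $\sigma_{\min}(K)\ge k^{-b}$. Under the conjecture, even a bound of the form $\mathrm{poly}(k,\log M)\cdot\sigma_{\min}^{-o(1)}$ is therefore impossible. Some polynomial dependence on the angles, as in [1], is necessary.

2. In Corollary 3.2, $k$ is a fixed power of $M$. Extra factors of $M^{o(1)}$ in the number of measurements do not help.

3. The conjecture is needed only for frames built from the random pools of Section 3.1.

## 4 A Lower Bound for the Masked Triangle Problem

For a set $F$ of wires, let $P(F)=\bigcup_{e\in F}P_{v(e)}$ be the set of secret bits that it involves. Call $F$ *small* if

$$
|F|\le\frac m{300\ell}\qquad\text{or}\qquad |P(F)|<\frac m{100}.
$$

A real statistic is *local* if it is a sum of terms, each of which depends on the symbols only through one small set. The terms may depend arbitrarily on the whole wiring and on all the masks. There is no limit on their number or their cost.

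Every polynomial of degree at most $m/(300\ell)$ in the indicators of the symbols is local. So is every statistic that guesses fewer than $m/100$ secret bits and performs an arbitrary computation on all the wires thereby unmasked.

**Theorem 4.1.** *For every frame there is a law $\mathbb P'$, within total variation distance $O(g^{-1/2})$ of $\mathbb P$, such that every local statistic $L$ satisfies*

$$
\big|\mathbb E_{\mathbb P'}L-\mathbb E_{\mathbb Q}L\big|\le\sqrt{\frac2q\,\mathrm{Var}_{\mathbb Q}(L)}.
$$

Passing from $\mathbb P$ to $\mathbb P'$ changes the advantage of any test by $o(1)$. Thus the two testing problems are equally hard.

Call a nonempty set of wires a *core* if no gate and no node has exactly one wire in the set. The next lemma is proved in Appendix 7.4.

**Lemma 4.2.** *With probability $1-O(g^{-1/2})$ over the wiring, every core $F$ satisfies*

$$
|P(F)|\ge\min\{3\ell|F|,\;m/100\}.
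$$

**Proof of Theorem 4.1.** Call a wiring *good* if it satisfies Lemma 4.2. On a good wiring, every small core has $|P(F)|\ge3\ell|F|$.

Under $\mathbb P'$, the wiring and masks have their usual law. If the wiring is not good, the symbols are uniform. Otherwise they follow (1), with one change. Let $\pi_{w,j}$ be the law of $t_j$ under $\mathrm{Tri}(\beta_w)$. Independently with probability $2\eta$, each gate replaces its triangle by three independent draws from the laws

$$
\frac{1/q-(1-2\eta)\pi_{w,j}}{2\eta},\qquad j=1,2,3.
$$

These are probability distributions by Lemma 2.2. After the change, each $t_e$ is exactly uniform, and different gates are still independent. The distance from $\mathbb P$ is at most $O(g^{-1/2})+2\eta gN=O(g^{-1/2})$.

Fix a good wiring. Let $\lambda$ assign an element of $\mathbb Z_q$ to each wire, and suppose that its support $F$ is nonempty. Given the masks, the corresponding Fourier coefficient factors as

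$$
\varphi(\lambda):=\mathbb E\,\omega^{\sum_e\lambda_es_e}
=\mathbb E_t\,\omega^{\sum_e\lambda_et_e}\cdot
\mathbb E_\theta\,\omega^{-\sum_e\lambda_e\theta_{v(e)}}\cdot
\mathbb E_z\,\omega^{-\sum_e\lambda_eR_e(z)}.
$$

The first factor vanishes if some gate has exactly one wire in $F$. The second vanishes if some node does. So $\varphi(\lambda)=0$ unless $F$ is a core.

For a core, bound the first two factors by one, and let $z'$ be an independent copy of $z$. The masks are independent, so

$$
\mathbb E_R|\varphi(\lambda)|^2\le\mathbb E_{z,z'}\prod_{e\in F}\mathbb E_{R_e}\,\omega^{\lambda_e(R_e(z')-R_e(z))}=2^{-|P(F)|}.
$$

Indeed, the factor for $e$ equals one if $z$ and $z'$ agree on $P_{v(e)}$, and equals zero otherwise.

There are $3gN\le q$ wires, so at most $q^{2j}$ vectors $\lambda$ have support of size $j$. Summing over all $\lambda\neq0$ with small support gives

$$
\sum_\lambda\mathbb E_R|\varphi(\lambda)|^2\le\sum_{j\ge1}q^{2j}q^{-3j}\le\frac2q. \tag{4}
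$$

On wirings that are not good, all these coefficients vanish.

Subsets of small sets are small. Hence a local statistic has an expansion $L=\sum_\lambda\hat L(\lambda)\,\omega^{\sum_e\lambda_es_e}$ over vectors with small support, where $\hat L(\lambda)$ depends on the wiring and masks. Therefore

$$
\mathbb E_{\mathbb P'}L-\mathbb E_{\mathbb Q}L=\mathbb E\sum_{\lambda\ne0}\hat L(\lambda)\varphi(\lambda).
$$

Parseval's identity gives $\mathbb E\sum_{\lambda\ne0}|\hat L(\lambda)|^2\le\mathrm{Var}_{\mathbb Q}(L)$. The Cauchy–Schwarz inequality and (4) finish the proof. ∎

### 4.1 Remark: How Much Hardness Is Needed

The low-degree heuristic [19] reads a lower bound at degree $d$ as evidence against time $\exp(d^{1-o(1)})$. When $q\le\mathrm{poly}(m)$, Theorem 4.1 reaches degree $\Omega(m/\log m)$. The heuristic then predicts hardness against time $2^{m^{1-\varepsilon}}$ for every $\varepsilon>0$.

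This weaker form of the conjecture already excludes polynomial-time decoders with $\mathrm{poly}(k,\log M)$ measurements. To see this, take $\Lambda=\lfloor k^{1/20}\rfloor$ in the construction. Then $\log M\le k$ and $\Lambda\le m\le\Lambda^3$. It follows that $q\le\mathrm{poly}(m)$ and $\log M\le m^{1-\gamma/3}$.

The fully exponential form is used only to make $k$ as large as a power of $M$.

## 5 Sparse Linear Regression

**Corollary 5.1.** *Assume Conjecture 2.4, and fix $C$. No polynomial-time algorithm solves the following problem for all $k$ and $M$.*

*The input is a positive definite $\Sigma\in\mathbb R^{M\times M}$, with unit diagonal and condition number at most $M^2$, together with $(k\log M)^C$ independent samples*

$$
X\sim\mathcal N(0,\Sigma),\qquad Y=\langle X,\alpha\rangle+\mathcal N(0,k^{-2C}).
$$

*Here $\alpha$ is an unknown $k$-sparse vector with $\alpha^T\Sigma\alpha\le4$. With probability at least $1/2$, the output must be a vector $\hat\alpha$, not necessarily sparse, with*

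$$
(\hat\alpha-\alpha)^T\Sigma(\hat\alpha-\alpha)\le1/16.
$$

*Proof.* Apply Corollary 3.2 with $2C$ in place of $C$, taking $\Lambda\ge2b$. For $M=k^\Lambda$ and large $k$, we have $(k\log M)^C\le k^{2C}$.

Given $(K,\Phi,y)$ with $x=K\alpha$, set $\Sigma=K^TK$. Its condition number is at most $Mk^{2b}\le M^2$. With $\tau=k^{-C}$, the rows of $\sqrt n\,\Phi K$ and the entries of $\sqrt n\,y$ are samples of the stated form. Returning $\hat x=K\hat\alpha$ would give a decoder that Corollary 3.2 excludes. ∎

For uniformly random supports, a polynomial number of samples does suffice in polynomial time [7]. Under the conjecture, worst-case supports therefore need superpolynomially more samples than random ones.

## 6 Conclusions and Discussion

The angles between subspaces do not affect how many measurements suffice to determine a signal. Our results indicate that they do affect how many an efficient decoder needs, by more than any polynomial in $k\log M$. A polynomial-time decoder avoiding this cost would refute the low-degree prediction for the masked triangle problem.

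There are two limitations. First, Theorem 4.1 is evidence for Conjecture 2.4 and does not prove it. The low-degree heuristic has counterexamples [20, 21]. Our reduction also needs triangles that close to inverse-polynomial accuracy, much as [14] needs a nearly critical spike. It would be valuable to base the result on planted clique or on lattice problems.

Second, we exclude every power of $k$, but the resulting lower bound is only a small power of $M$. Moreover, our instances can be solved in quasipolynomial time, by trying every list of secrets and running least squares on the corresponding columns. It remains open whether $o(M)$ measurements suffice in polynomial time for moderately large $k$, and whether $\mathrm{poly}(k,\log M)$ measurements always suffice in quasipolynomial time.

## 7 Appendices

### 7.1 Proof of Lemma 2.2

We have $\zeta_2+\zeta_3=u$, so $\zeta_1+\zeta_2+\zeta_3=\eta\beta$. Rounding moves each term by at most $\pi/q$, which gives the first claim.

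Write $\zeta_1=\exp(\mathrm i\psi)$ and $r(\psi)=1-\eta\beta\exp(-\mathrm i\psi)$, so that $u=-\zeta_1r(\psi)$. The arguments of $\zeta_2$ and $\zeta_3$ are

$$
\psi+\pi+\arg r(\psi)\pm\arccos(|r(\psi)|/2).
$$

The last two terms are periodic in $\psi$. Their derivatives are at most $\eta/(1-\eta)$ and $0.6\eta$ in absolute value. Each argument is therefore a diffeomorphism of the circle with derivative at least $1-2\eta$. Its density is at most $1/(1-2\eta)$ times the uniform density, and rounding preserves this bound. The variable $t_1$ is uniform. ∎

### 7.2 Proof of Lemma 3.3

For large $g$, there are at most $g^{D+5}\le q$ nodes. The number of wires leading upward from a node is binomial with mean $g$. Chernoff's inequality and a union bound give (a).

Fix a wiring satisfying (a). The pool of a node at height $d<D$ contains each element independently with probability $\rho^{3^d}$. By (2), its mean size $\mu_d$ is at least $100\ell$. Its size lies outside $[\mu_d/2,2\mu_d]$ with probability at most $2\exp(-\mu_d/8)\le2q^{-12}$. With probability $1-o(1)$, all pool sizes are therefore in range. This gives (b) and the first spread condition.

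Suppose that all sizes are in range, and that a set $A$ with $|A|\le m/100$ covers more than $N_d/g^2=g^{d+2}$ nodes of a bin at height $d$. An input feeds at most $(2g)^d$ nodes of this bin. So each node shares an input with at most $(6g)^d$ nodes of the bin, itself included.

Since $g^2/6^d\ge g\ge m$, we can greedily choose $m$ covered nodes, no two of which share an input. Each of them has $|P_v\cap A|\ge\mu_d/4$.

For a fixed $A$ and a fixed choice of $m$ nodes sharing no inputs, the counts $|P_v\cap A|$ are independent binomials with mean at most $\mu_d/100$. Each reaches $\mu_d/4$ with probability at most $2^{-\mu_d/4}\le q^{-25}$. A union bound over $A$ and the nodes gives

$$
2^m\,q^m\,q^{-25m}=o(1).
$$

The number of bins is a constant, so (c) follows. ∎

### 7.3 Proof of Lemma 3.4

Let $\mathbf z^\star$ be the list of true secrets. By (1), we have $h_e(\mathbf z^\star)\beta_{v(e)}=\omega^{t_e}$. For a node $w$ at height $d+1$, Lemma 2.2 then gives

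$$
\beta_w=\eta_d^{-1}\sum_{j=1}^3h_{w,j}(\mathbf z^\star)\,\beta_{v(w,j)}+\Delta_w,\qquad|\Delta_w|\le\frac{10}{q\eta_d}.
$$

Put $H_d=\prod_{j=d}^{D-1}\eta_j^{-1}$, with $H_D=1$. Substituting repeatedly, from the outputs downward, we obtain

$$
x^\star=H_0\sum_{v\text{ input}}\beta_v\,a_{v,\mathbf z^\star}
+\sum_{d=1}^D\ \sum_{w\text{ at height }d}H_d\,\Delta_w\,a_{w,\mathbf z^\star}.
$$

For an output $w$, the vector $a_{w,\mathbf z^\star}$ is the corresponding coordinate vector.

Splitting each $\beta_v$ into real and imaginary parts writes the first term as $K_0\alpha$. The vector $\alpha$ has at most $2\cdot3^Dg^4\le k$ nonzero entries. In the second term, every coefficient has modulus at most $10H_0/q$.

There are at most $g^{D+5}$ nodes, and each $\|a_{w,\mathbf z^\star}\|$ is at most $\sqrt{N_D}$. Since $H_0=g^{6D+D(D-1)/2}$, we have

$$
g^{D+5}H_0\sqrt{N_D}\le G.
$$

Both bounds follow. ∎

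### 7.4 Proof of Lemma 4.2

Suppose that a core $F$ violates the claim. Let it meet $a$ gates and a set $W$ of $t$ nodes, and put $u=|F|-a$. Since $|F|\ge2a$ and $|F|\ge2t$,

$$
a\le u,\qquad t\le u,\qquad |F|\le2u.
$$

The set $P(F)$ has fewer than $m/100$ elements and covers every node of $W$. Hence $t\le3N/g^2$.

We first count the possible sets $W$. Scan $W$, and keep a node whenever it is not covered by the union of the pools already kept. Each kept node adds more than $25\ell$ elements to that union. Since $|P(F)|<3\ell|F|$, the number $t_0$ of kept nodes is at most $3|F|/25\le u/4$.

Every other node of $W$ is covered by the union of the kept pools. Once the kept nodes are chosen, there are at most $3N/g^2$ candidates for the others. Thus $W$ belongs to a family that does not depend on the wiring and has size at most

$$
\sum_{t_0\le\min(t,\,u/4)}\frac{(3N)^{t_0}}{t_0!}\cdot\frac{(3N/g^2)^{t-t_0}}{(t-t_0)!}
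\le g^{u/2}\,\frac{(6N/g^2)^t}{t!}.
$$

There are at most $(4gN)^a/a!$ ways to choose $a$ gates and at least two wires at each. The probability that all $a+u$ chosen wires are attached to a given $W$ is at most $(t/N)^{a+u}$. The probability of a violation with parameters $(a,t,u)$ is therefore at most

$$
g^{u/2}\,(4g)^a\Big(\frac6{g^2}\Big)^t\,\frac{t^a}{a!}\,\frac{t^t}{t!}\,\Big(\frac tN\Big)^{u-t}.
$$

Both $t^a/a!$ and $t^t/t!$ are at most $\exp(t)$. Using also $t/N\le3/g^2$ and $a\le u$, we bound this expression by

$$
g^{u/2}\,(4g)^u\,(45/g^2)^u=(180\,g^{-1/2})^u.
$$

For each $u\ge1$, there are at most $u^2$ pairs $(a,t)$. For large $g$, the sum over all parameters is $O(g^{-1/2})$. For bounded $g$, the claim is trivial. ∎
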